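# On the exact almost complete minimax error of the functional modal regression at a nondegenerate mode

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode; Functional statistics; Almost complete convergence; Exact minimax constant; Robust estimator.

**Abstract.** We estimate the conditional mode of a scalar response at a fixed point of a semi-metric space, from independent observations. The mode is assumed interior and well separated, with curvature bounded below. Either the conditional distribution function or the conditional density is assumed Hölder in the regressor. For every positive small ball function, we determine the minimax almost complete error, including its constant. It is attained by an explicit kernel M-estimator whose bandwidths depend on the model constants and on the small ball function. For unimodal densities, a second estimator, which needs no such knowledge, comes within an asymptotic factor 6. These results sharpen and correct the rate stated by Azzi, Laksaci and Ould Saïd (2022).

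## 1. Introduction

When the conditional law of a response is skewed or heavy tailed, its mode is often a better predictor than its mean (Collomb *et al.*, 1987). This paper concerns regressors in a semi-metric space. In that setting, rates are expressed through the small ball probability $\phi_x$, usually in the almost complete (a.co.) sense (Ferraty and Vieu, 2006).

Ferraty *et al.* (2006) maximized a double kernel estimator of the conditional density, with bandwidths $a_n$ and $b_n$. If the density is $\nu$-Hölder in the regressor, Lipschitz in the response, and has a nondegenerate mode, their a.co. bound is

$$a_n^{\nu/2}+b_n^{1/2}+\Big(\frac{\log n}{nb_n\phi_x(a_n)}\Big)^{1/4}.\tag{1}$$

Later work covers asymptotic normality under further smoothness (Ezzahrioui and Ould Saïd, 2008), dependent data (Dabo-Niang and Laksaci, 2010) and local linear smoothing under truncation (Boudada and Leulmi, 2023). Following Ota *et al.* (2019), Azzi *et al.* (2022) proposed a robust estimator based on the conditional quantile. Their Theorem 1 states the bound (1) when only the conditional *distribution function* is Hölder. None of these papers gives a minimax lower bound. Without regressors, the minimax rate in probability at a quadratic mode is $n^{-1/5}$ (Donoho and Liu, 1991; see also Arias-Castro *et al.*, 2022).

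We work in a model that contains that of Azzi *et al.* (2022) whenever the mode is interior. We find an explicit sequence $r_n$ with the following two properties. A suitably tuned estimator has summable probabilities of an error above $\lambda r_n$ for every $\lambda>1$. No estimator achieves this throughout the model for any $\lambda<1$. The order of the sequence is

$$r_n\asymp\inf_{a>0}\Big\{a^{\nu/j}+\Big(\frac{\log n}{n\phi_x(a)}\Big)^{1/5}\Big\},\tag{2}$$

with $j=3$ for a Hölder distribution function and $j=2$ for a Hölder density. No regularity of $\phi_x$ is required. The lower bound also shows that (1) cannot hold in general under the distribution function hypothesis alone. To our knowledge, neither the exact constant nor the kernel attaining it has been obtained before.

Section 2 defines the estimators. Section 3 contains the hypotheses and results, which are proved in Section 4. Section 5 evaluates $r_n$ and compares it with (1). Section 6 discusses the method and the earlier ideas it uses.

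## 2. The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a compact interval $S$ of length $|S|>0$. Let $F(\cdot|x')$ be a regular version of the conditional distribution function. We suppose that $F(\cdot|x)$ has a continuous density $f=f(\cdot|x)$. The target is

$$\theta=\theta(x)=\arg\max_{y\in S}f(y).$$

Two models are treated together. In *model F* the conditional distribution function is $\nu$-Hölder at $x$, and we put $(j,c)=(3,4)$. In *model D* the conditional density is $\nu$-Hölder at $x$, and we put $(j,c)=(2,1)$.

For $t\ge0$, let $\psi_t$ be the odd function that vanishes for $|v|\ge1$ and is given for $0\le v<1$ by

$$\psi_t(v)=\min\{v,(1-\sqrt t)_+\}\ \text{ in model F},\qquad \psi_t(v)=(v-t)_+\ \text{ in model D}.$$

In both models $\psi_t=0$ for $t\ge1$. Put $W_t(v)=\int_{|v|}^\infty\psi_t$. Given bandwidths $a_n$ and $h_n$, let $t_i=(d(x,X_i)/a_n)^\nu$ and $S_n=\{y:[y-h_n,y+h_n]\subset S\}$. Our first estimator is any measurable maximizer

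$$\hat\theta\in\arg\max_{y\in S_n}M(y),\qquad M(y)=\sum_{i=1}^nW_{t_i}\Big(\frac{Y_i-y}{h_n}\Big).\tag{3}$$

The second estimator has no bandwidth and is the same in both models. Order the sample by increasing $d(x,X_i)$, breaking ties by index. Let $G_n$ be the regular grid of $n+1$ points spanning $S$. For distinct $y,z\in G_n$, let $N_k(y,z)$ count those of the first $k$ responses that lie strictly between $y$ and $(y+z)/2$. Stop at the first $k$ for which

$$\Big|\sqrt{N_k(y,z)}-\sqrt{N_k(z,y)}\Big|>4\sqrt{\log n}.$$

We say that $y$ *beats* $z$ if this $k$ exists and $N_k(y,z)>N_k(z,y)$. No point beats itself. Define

$$\check\theta\in\arg\min_{y\in G_n}\operatorname{rad}(y),\qquad \operatorname{rad}(y)=\max\{|z-y|:z\in G_n,\ y\text{ does not beat }z\}.\tag{4}$$

## 3. Main results

The law of $X$ and the positive constants $L,\nu,\kappa,B$ are fixed. For $\delta,\gamma>0$, consider the following hypotheses.

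**(H1)** $\phi_x(u)=\mathbb P(d(x,X)<u)>0$ for every $u>0$.

**(H2)** Whenever $d(x,x')<\delta$ and $y\in S$,

$$|F(y|x')-F(y|x)|\le Ld(x,x')^\nu\quad\text{in model F},$$
$$|f(y|x')-f(y|x)|\le Ld(x,x')^\nu\quad\text{in model D}.$$

In model D, the densities $f(\cdot|x')$ are assumed to exist.

**(H3)** We have $f\le B$ on $S$ and $[\theta-2\delta,\theta+2\delta]\subset S$. The function $f(y)+\kappa(y-\theta)^2/2$ is nondecreasing on $[\theta-2\delta,\theta]$ and nonincreasing on $[\theta,\theta+2\delta]$.

**(H4)** $f(y)\ge f(z)+\gamma$ for all $y,z\in S$ with $|y-\theta|\le\gamma$ and $|z-\theta|\ge\delta/2$.

In either model, let $\mathcal P_{\delta,\gamma}$ be the class of laws satisfying (H2)–(H4), and let $\mathcal P$ be the union of these classes.

Suppose that $f$ has a unique maximizer on $S$, that this point is interior, and that $f$ is $C^2$ near it. Then (H3) and (H4) hold for small $\delta,\gamma$, with $B=f(\theta)$ and any $0<\kappa<-f''(\theta)$. Azzi *et al.* (2022) assume a version of (H2) in model F for all pairs of points near $x$. They also assume that the quantile function has a positive continuous third derivative. Since

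$$(F^{-1})'\circ F=1/f,\qquad (F^{-1})'''\circ F=(3f'^2-ff'')/f^5,\tag{5}$$

their density is unimodal, with $f''(\theta)<0$ at an interior mode. Their setting is therefore covered.

Set $Q_t=\int\psi_t^2$ and, for $h>0$,

$$t_h(x')=\frac{cL\,d(x,x')^\nu}{\kappa h^j},\qquad I(h)=\mathbb E\,Q_{t_h(X)}.$$

Under (H1), $I$ is positive, continuous, nondecreasing and at most $2/3$. For $n\ge2$, let $r_n$ be the unique solution of

$$n\kappa^2r_n^5\,I(r_n)=2B\log n.\tag{6}$$

Then $r_n\to0$ and $1/r_n=O(n^{1/5})$. In (3) we take

$$h_n=r_n,\qquad a_n=\big(\kappa r_n^j/(cL)\big)^{1/\nu},\tag{7}$$

so that $t_i=t_{r_n}(X_i)$. Recall that $Z_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|Z_n|>Cu_n)<\infty$ for some $C$.

**Theorem 1.** *Assume (H1), and use the bandwidths (7). In either model, for all $\delta,\gamma>0$ and $\lambda>1$,*

$$\sup_{P\in\mathcal P_{\delta,\gamma}}P\big(|\hat\theta-\theta|>\lambda r_n\big)\le n^{-\lambda^2+o(1)}.$$

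*In particular, these probabilities are summable. The sequence $r_n$ satisfies (2).*

Call a law *regular* if it has the following three properties:

- every $f(\cdot|x')$ is positive and $C^2$ on $\mathbb R$;
- $\sup_y(\log f)''(y)<0$;
- when $\nu\le1$, the inequality in (H2) holds for all $y\in\mathbb R$ and all pairs of points of $\mathcal F$.

By (5), a regular law in model F with $\nu\le1$ satisfies all the conditions that Azzi *et al.* (2022) impose on the conditional distribution.

**Theorem 2.** *Assume (H1). In either model there are $\delta,\gamma>0$ such that the following hold for every sequence of estimators $T_n$.*

*(i) For every $\lambda\in(0,1)$,*

$$\sup_{P\in\mathcal P_{\delta,\gamma},\ P\text{ regular}}P\big(|T_n-\theta|\ge\lambda r_n\big)\ge n^{-\lambda^2-o(1)}.$$

*(ii) There is a single law $P\in\mathcal P_{\delta,\gamma}$, with $f$ log-concave, such that $\sum_nP(|T_n-\theta|>\lambda r_n)=\infty$ for every $\lambda<1$.*

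*(iii) If $u_n=o(r_n)$, there is a single regular law $P\in\mathcal P_{\delta,\gamma}$ under which $T_n-\theta$ is not $O_{a.co.}(u_n)$.*

Thus $r_n$, with constant one, is the minimax a.co. error over $\mathcal P$. Its order can be reached without knowing the model, $L$, $\nu$, $\kappa$, $B$ or $\phi_x$.

**Theorem 3.** *Assume (H1). In either model, uniformly over the laws in $\mathcal P_{\delta,\gamma}$ for which $f$ is unimodal on $S$,*

$$P\big(|\check\theta-\theta|>6r_n+|S|/n\big)=O(n^{-2}).$$

**Remark 1.** The upper bounds concern the new estimators (3) and (4), while Theorem 2 applies to every estimator, including the quantile estimator. The constant is a worst-case one, so a particular smooth law may allow a smaller error. We do not claim that the factor 6 is optimal.

## 4. Proofs

The letter $C$ denotes constants that depend neither on $n$ nor on the law in $\mathcal P_{\delta,\gamma}$. Throughout, $n$ is large; in particular $a_n<\delta$.

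### 4.1. Proof of Theorem 1

Write $h=r_n$, $m_t=\|\psi_t\|_\infty$ and $A_t=\int v\psi_t(v)\,dv=\int W_t$. For $t\le1$, direct integration gives

$$\begin{aligned}
&\text{model F:}&&m_t=1-\sqrt t,&&Q_t=2m_t^2-\tfrac43m_t^3,&&A_t-Q_t=t\,m_t,\\
&\text{model D:}&&m_t=1-t,&&Q_t=\tfrac23m_t^3,&&A_t-Q_t=t\,m_t^2=t\textstyle\int|\psi_t|.
\end{aligned}\tag{8}$$

Hence $Q_t\le A_t$ and $m_t^2\le\frac32A_t$. As $\psi_t$ is nondecreasing on $[0,1)$, we also have $\|W_t\|_\infty=\int_0^1\psi_t\le\min(m_t,A_t)$.

Put $I=I(h)$, $A=\mathbb EA_{t_1}\ge I$ and

$$\Psi(y)=\sum_{i=1}^n\psi_{t_i}\big((Y_i-y)/h\big).$$

The function $\Psi$ is continuous off a finite set. The function $M$ is Lipschitz, with $M'=\Psi/h$ almost everywhere. We first control the bias and the fluctuations of both.

**Lemma 1.** *Let $y\in S_n$, $t=t_h(x')$ and*
$$\Delta(g)=\Big|\int g\big((z-y)/h\big)\{F(dz|x')-F(dz|x)\}\Big|.$$
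*Then*
$$\Delta(\psi_t)\le\kappa h^3(A_t-Q_t),\qquad\Delta(\psi_t^2)\le2\kappa h^3Q_t,\qquad\Delta(W_t)\le\kappa h^3A_t.$$

*Proof.* We may assume $t<1$, so that (H2) applies. In model D, $\Delta(g)\le\kappa h^3t\int|g|$ for each of the three functions, and (8) gives the result.

In model F, the two conditional probabilities of any interval inside $(y-h,y+h)$ differ by at most $2Ld(x,x')^\nu=\kappa h^3t/2$. Let $g\ge0$ vanish outside $(-1,1)$ and have intervals as upper level sets. Integrating over the levels gives $\Delta(g)\le\kappa h^3t\|g\|_\infty/2$. Apply this to the positive and negative parts of $\psi_t$, to their squares, and to $W_t$. The resulting bounds are $\kappa h^3tm_t$, $\kappa h^3tm_t^2$ and $\kappa h^3tA_t/2$. Now use (8), which gives $m_t^2\le\frac32Q_t$ in this model. ∎

**Lemma 2.** *Let $J\subset S_n$ be an interval of length at most $h$, let $G$ be $\Psi$ or $M$, and let $Z=\sup_{y\in J\cap\mathbb Q}|G(y)-\mathbb EG(y)|$. There is a constant $C_1$ such that, for $u\ge C_1\sqrt{nhA}$,*

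$$P\big(Z\ge C_1\sqrt{nhA}+u\big)\le\exp\Big(-\frac{u^2}{2(n\sigma^2+5u)}\Big).$$

*Here $\sigma^2=(B+2\kappa h^2)hI$ if $G=\Psi$, and $\sigma^2=ChA$ if $G=M$.*

*Proof.* Let $U=\bigcup_{y\in J}(y-h,y+h)$. By (H2) and (H3), $P(Y_1\in U|X_1)\le Ch$ when $t_1<1$.

Each of $\psi_t$ and $W_t$ is the difference of its positive and negative variations, which are nondecreasing with values in $[0,2m_t]$. Evaluate these variations at $(Y_1-y)/h$, with $t=t_1$, and multiply by $1\{Y_1\in U\}$. This writes the summands of $G$ as differences of members of two classes indexed by $y\in J$. Each class is totally ordered, hence VC-subgraph of index at most 2. Their envelope $2m_{t_1}1\{Y_1\in U\}$ has second moment at most $ChA$.

For a VC-subgraph class of bounded index, the expected supremum of the centred sum is at most $C\sqrt n$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $\mathbb EZ\le C_1\sqrt{nhA}$.

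The summands have second moment at most $\sigma^2$. For $\Psi$ this follows from Lemma 1, and for $M$ from the envelope. Bousquet's (2002) inequality states that, for a countable class of centred functions bounded by $b$ with variances at most $\sigma^2$,

$$P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2(n\sigma^2+2b\,\mathbb EZ+bu/3)}\Big).$$

Take $b=2$ and use $\mathbb EZ\le u$. ∎

*Points near the mode.* Let $y=\theta-sh$ with $1\le s\le\delta/h$. For $0\le v\le1$, (H3) gives

$$f(y+hv)-f(y-hv)\ge2\kappa sh^2v.$$

Therefore $\int\psi_t((z-y)/h)f(z)\,dz\ge\kappa sh^3A_t$, and Lemma 1 yields

$$\mathbb E\Psi(y)\ge n\kappa h^3\{I+(s-1)A\}.\tag{9}$$

Cover $[\theta-\delta,\theta-\lambda h]$ by the nonempty intervals

$$J_k=\{\theta-sh:\lambda+k\le s\le\lambda+k+1,\ sh\le\delta\},\qquad k=0,1,\dots$$

On $J_k$ we have $\mathbb E\Psi\ge\mu_k:=n\kappa h^3\{I+(\lambda+k-1)A\}$.

Let $\epsilon_n=C_1(2B\log n)^{-1/2}$. By (6) and $A\ge I$, we have $C_1\sqrt{nhA}\le\epsilon_nn\kappa h^3A$. Once $2\epsilon_n\le\lambda-1$, the number $u=\mu_k-C_1\sqrt{nhA}$ satisfies

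$$u\ge C_1\sqrt{nhA},\qquad u\ge n\kappa h^3I\,(\lambda+k-\epsilon_n).$$

The bound of Lemma 2 decreases in $u$, and $(\lambda+k)h\le\delta$. Using (6) again,

$$P\Big(\inf_{J_k\cap\mathbb Q}\Psi\le0\Big)\le\exp\Big(-\frac{(\lambda+k-\epsilon_n)^2B\log n}{B+2\kappa h^2+5\kappa\delta h}\Big).$$

The sum of these bounds over $k$ is $n^{-\lambda^2+o(1)}$. Outside the union of these events, $M$ is strictly increasing on $[\theta-\delta,\theta-\lambda h]$. Symmetrically, outside an event with the same probability bound, $M$ is strictly decreasing on $[\theta+\lambda h,\theta+\delta]$.

*Points far from the mode.* Let $y\in S_n$ with $|y-\theta|\ge\delta$. By (H4) and Lemma 1,

$$\mathbb EM(\theta)-\mathbb EM(y)\ge nhA(\gamma-2\kappa h^2)>nhA\gamma/2.$$

Cover $S_n$ by at most $C/h$ intervals of length at most $h$, and apply Lemma 2 with $u=nhA\gamma/8$. This gives

$$P\Big(\sup_{S_n}|M-\mathbb EM|\ge nhA\gamma/4\Big)\le Ch^{-1}e^{-nhA/C}.$$

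Since $nhA\ge2B\log n/(\kappa^2h^4)$, the right side is smaller than every power of $1/n$. Outside this event, no maximizer lies at distance $\delta$ or more from $\theta$. The probability bound of the theorem follows.

*The order of $r_n$.* Given $a>0$, let

$$h'=\max\Big\{\Big(\frac{2cLa^\nu}{\kappa}\Big)^{1/j},\ \Big(\frac{2B\log n}{\kappa^2Q_{1/2}\,n\phi_x(a)}\Big)^{1/5}\Big\}.$$

Then $I(h')\ge Q_{1/2}\phi_x(a)$, so $r_n\le h'$ by (6). Conversely, $I(r_n)\le\frac23\phi_x(a_n)$, so both terms in (2) are $O(r_n)$ at $a=a_n$. ∎

### 4.2. Proof of Theorem 2

Let $\|g\|_*=\sup_y|\int_{-\infty}^yg|$ in model F, and $\|g\|_*=\|g\|_\infty$ in model D. In both cases,

$$\|r^2g((\cdot-\theta)/r)\|_*=r^j\|g\|_*.$$

The perturbations will be smooth versions of the scores.

**Lemma 3.** *Let $0<\tau<1/4$. There are odd smooth functions $g_t$, $t\ge0$, with a common compact support and uniformly bounded derivatives of orders $0,1,2$, such that $g_t=0$ for $t\ge1$ and*

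$$g_0(v)=v\ \text{ for }|v|\le1-\tau,\qquad\|g_t-g_{t'}\|_*\le|t-t'|/c,\qquad\int g_t^2\le(1+\tau)Q_t.$$

*Proof.* In model D, put $\tilde g_t=\psi_t$, which satisfies the two inequalities.

In model F, let $b$ be the continuous function that equals 1 for $|v|\le1$, vanishes for $|v|\ge1+1/\tau$, and is linear in between. Put $\tilde g_t=\psi_t+\frac14(1-t)_+b'$.

For $t<t'\le1$, the function $\psi_t-\psi_{t'}$ is odd and has the sign of $v$. Moreover $\int_0^1\psi_t=(1-t)/2$. The primitive of $\psi_t-\psi_{t'}$ therefore vanishes outside $[-1,1]$ and takes values in $[-(t'-t)/2,0]$. Adding $(t'-t)b/4$ gives $\|\tilde g_t-\tilde g_{t'}\|_*\le(t'-t)/4$. Since $(1-t)_+\le2m_t$, we also have

$$\int\tilde g_t^2=Q_t+\tau(1-t)_+^2/8\le(1+\tau)Q_t.$$

In both models, obtain $g_t$ by convolving $\tilde g_t$ with an even smooth probability density supported in $[-\tau,\tau]$. Convolution increases neither $\|\cdot\|_*$ nor the $L^2$ norm. ∎

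Translate $S$ so that its midpoint is 0. Choose $\delta$ small, with $J=[-6\delta,6\delta]\subset S$ and $36\kappa\delta^2<B$. Fix a positive $C^2$ density $f_*$ with $\sup(\log f_*)''<0$ and $f_*(y)=B-\kappa y^2/2$ on $J$.

Such a density exists. Extend $\log(B-\kappa y^2/2)$ from $J$ to a strongly concave $C^2$ function. For small $\delta$, a sharply curved extension gives total mass below one, and a weakly curved one gives mass above one. Some convex combination of the two extensions gives mass one.

Call a family of $C^2$ probability densities $p(\cdot,w)$, $w\ge0$, *admissible* if the following hold.

- **(A1)** $p(\cdot,w)=f_*$ outside $J$, and $\inf_{J\times[0,\infty)}p>B/2$.
- **(A2)** $\|p(\cdot,w)-p(\cdot,w')\|_*\le|w-w'|$, and $p(\cdot,w)=p(\cdot,0)$ on some interval $0\le w\le w_0$ with $w_0>0$.
- **(A3)** The density $p_0=p(\cdot,0)$ satisfies $p_0''\le-\kappa$ on $[-4\delta,4\delta]$ and $p_0''<-\kappa/2$ on $J$. It equals $B-\kappa(y-\theta_p)^2/2$ near some $\theta_p\in(-\delta,\delta)$.

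The constant family $f_*$ is admissible. Let $P_p$ be the law under which $Y$, given $X=x'$, has density $p(\cdot,Ld(x,x')^\nu)$.

For admissible $p$, the density $p_0$ is strongly log-concave with mode $\theta_p$, and (H2) and (H3) hold. We have $p_0(z)\le B-\kappa\delta^2/8$ for $|z-\theta_p|\ge\delta/2$. Concavity gives $p_0(y)\ge B(1-|y-\theta_p|/\delta)$. So (H4) holds with $\gamma=\kappa\delta^2/\{8(1+B/\delta)\}$.

When $\nu\le1$, we also have $|d(x,x_1)^\nu-d(x,x_2)^\nu|\le d(x_1,x_2)^\nu$. Hence every admissible family defines a regular law in the same class $\mathcal P_{\delta,\gamma}$.

**Lemma 4.** *Let $p$ be admissible, $0<\tau<1/4$ and $0<\lambda\le1-2\tau$. For all large $N$ there are admissible families $p_\pm$, with modes $\theta_\pm=\theta_p\pm\lambda r_N$, such that:*

*(a) $\sup|p_\pm-p|=O(r_N)$ and $\sup|\partial_y^2(p_\pm-p)|\le C_\tau\lambda$, where $C_\tau$ does not depend on $p$, $\lambda$ or $N$;*

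*(b) for every $n\le N$ and every estimator $T_n$,*

$$P_{p_+}(|T_n-\theta_+|\ge\lambda r_N)+P_{p_-}(|T_n-\theta_-|\ge\lambda r_N)\ge N^{-\lambda^2(1+2\tau)}.$$

*Proof.* Write $r=r_N$ and $v=(y-\theta_p)/r$. Define $\chi$ by $\chi''=|g_0''|$ and $\chi(0)=\chi'(0)=0$. Then $\chi$ vanishes on $[-1+\tau,1-\tau]$, $\chi'$ is bounded, and $\chi''$ has compact support.

Fix a smooth function $\zeta$ that equals 1 on $[-4\delta,4\delta]$ and is supported in $[-5\delta,5\delta]$. Fix also a smooth probability density $\xi$ supported in $[5\delta,6\delta]$. Put

$$\ell(y)=\lambda\kappa r^2\{\chi(v)+\lambda/2\}\zeta(y),\qquad\bar p(y,w)=p(y,w)-\ell(y)+\xi(y)\int\ell,$$

$$p_\pm(y,w)=\bar p(y,w)\pm\lambda\kappa r^2g_{t(w)}(v),\qquad t(w)=\frac{c\,(w-w_1)_+}{\kappa r^j}.$$

By dominated convergence, we can choose $w_1\in(0,r^j]$ so small that

$$\mathbb E\,Q_{t(Ld(x,X)^\nu)}\le(1+1/N)\,I(r).\tag{10}$$

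*Admissibility.* The functions $p_\pm(\cdot,w)$ integrate to one. We have $\sup|\ell|=O(\lambda r)$. Outside $[-4\delta,4\delta]$, the first two derivatives of $\ell$ are also $O(\lambda r)$, and $g_{t(w)}(v)$ vanishes. Inside this interval,

$$\partial_y^2(p_\pm-p)=\lambda\kappa\{-|g_0''(v)|\pm g''_{t(w)}(v)\},$$

which is nonpositive at $w=0$. For large $N$, this gives (a), (A1) and the curvature conditions in (A3). For $|v|\le1-\tau$,

$$p_\pm(y,0)=B-\kappa r^2(v\mp\lambda)^2/2.$$

Since $\lambda<1-\tau$, this completes (A3) and identifies the modes.

By Lemma 3, the term $\lambda\kappa r^2g_{t(w)}(v)$ is $\lambda$-Lipschitz in $w$ for $\|\cdot\|_*$. It is constant on $[0,w_1]$ and vanishes for $w\ge w_1+\kappa r^j/c$. For large $N$ this last number is below $w_0$, so the term varies only where $p$ is constant in $w$. This proves (A2).

*Testing bound.* Write $dP_{p_\pm}=(1\pm e)\,dP_{\bar p}$, and let $\bar{\mathbb E}$ denote expectation under $P_{\bar p}$. On the support of $e$ we have $\bar p=B+o(1)$ uniformly. Thus $\|e\|_\infty=O(r^2)$ and $\bar{\mathbb E}e=0$. By Lemma 3, (10) and (6),

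$$\sigma^2:=\bar{\mathbb E}e^2\le(2+o(1))\,\lambda^2(1+\tau)\frac{\log N}{N}.$$

Let $\rho=\bar{\mathbb E}\sqrt{1-e^2}=1-(1+o(1))\sigma^2/2$. Define $d\tilde P=\rho^{-1}\sqrt{1-e^2}\,dP_{\bar p}$ and $V=\frac12\log\frac{1+e}{1-e}$. Since $V\sqrt{1-e^2}=e+O(|e|^3)$, we have $\tilde{\mathbb E}V=o(\sigma^2)$ and $\tilde{\mathbb E}V^2=O(\sigma^2)$. Jensen's inequality gives

$$\begin{aligned}\int\min\big(dP_{p_+}^{\otimes N},dP_{p_-}^{\otimes N}\big)&=\rho^N\,\tilde{\mathbb E}\exp\Big(-\Big|\sum_{i\le N}V_i\Big|\Big)\\&\ge\exp\big\{-(1+o(1))N\sigma^2/2-C\sqrt N\sigma\big\}\ \ge\ N^{-\lambda^2(1+2\tau)}\end{aligned}$$

for large $N$. The events $\{|T_n-\theta_+|<\lambda r\}$ and $\{|T_n-\theta_-|<\lambda r\}$ are disjoint and depend only on the first $N$ observations. So the sum in (b) is at least this integral. ∎

Part (i) follows by applying Lemma 4 with $p=f_*$, $N=n$ and $\tau$ arbitrarily small.

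For (ii), take $\tau_k=1/(k+4)$ and $\lambda_k=1-2\tau_k$, $k\ge1$. For (iii), take $\tau_k=1/5$ and $\lambda_k=2^{-k}$. Start from $p^{(0)}=f_*$. At step $k$, apply Lemma 4 to $p^{(k-1)}$ with $\tau_k$, $\lambda_k$ and a large $N_k$.

Let $\mathcal N_k$ be the set of integers in $[(1-\tau_k)N_k,N_k]$, and sum (b) over $n\in\mathcal N_k$. Since $\lambda_k^2(1+2\tau_k)<1$, for large $N_k$ one of the two families, which we call $p^{(k)}$, satisfies

$$\sum_{n\in\mathcal N_k}P_{p^{(k)}}\big(|T_n-\theta_{p^{(k)}}|\ge\lambda_kr_{N_k}\big)\ge2.\tag{11}$$

Choose the $N_k$ to increase so fast that the sets $\mathcal N_k$ are disjoint and, for each $k$, the following two conditions hold:

- the steps after the $k$-th change the family by at most $(12\delta N_k^2)^{-1}$ in total, in supremum norm;
- these steps move the mode by at most $\tau_k\lambda_kr_{N_k}$ in total.

The families then converge uniformly, and their modes converge to a point $\theta$. Hypotheses (H2)–(H4) and log-concavity pass to the limit, which defines a law $P\in\mathcal P_{\delta,\gamma}$ with mode $\theta$.

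For $n\le N_k$, the $n$-fold products of $P$ and $P_{p^{(k)}}$ are within $1/N_k$ in total variation. Also, (6) and the monotonicity of $I$ give $r_n\le(1-\tau_k)^{-1/5}r_{N_k}$ for $n\in\mathcal N_k$. Hence (11) implies

$$\sum_{n\in\mathcal N_k}P\big(|T_n-\theta|\ge\lambda_k(1-\tau_k)^2r_n\big)\ge1\qquad\text{for every }k.\tag{12}$$

In case (ii), $\lambda_k(1-\tau_k)^2\to1$, which proves the claim.

In case (iii), we require in addition that $N_k$ be so large that $ku_n<\lambda_k(1-\tau_k)^2r_n$ on $\mathcal N_k$. Then (12) excludes $O_{a.co.}(u_n)$. Since $\tau_k$ is constant and $\sum\lambda_k<\infty$, Lemma 4(a) gives convergence in $C^2$ for every $w$. The limit law is therefore regular. ∎

### 4.3. Proof of Theorem 3

Write $r=r_n$ and $K=\#\{i:t_r(X_i)<1\}$. The observations counted by $K$ are the first $K$ in the ordering. By (6),

$$\mathbb EK\ge\tfrac32nI(r)=3B\log n/(\kappa^2r^5).$$

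Since $r\to0$, Chernoff's bound shows that, with probability $1-O(n^{-2})$,

$$K\ge2B\log n/(\kappa^2r^5).\tag{13}$$

If $N$ is a sum of independent Bernoulli variables and $\mathbb EN=\mu$, then $P(|\sqrt N-\sqrt\mu|>u)\le2e^{-u^2}$. This follows from Chernoff's bound and the inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$.

Let $y_0$ be a grid point nearest to $\theta$, and condition on the regressors. There are $2n^2$ counts $N_k(y_0,z)$ and $N_k(z,y_0)$. With probability at least $1-4n^{-2}$, the square root of each is within $2\sqrt{\log n}$ of the square root of its conditional mean. We work on this event and on (13).

Let $z\in G_n$ satisfy $z=\theta+2h$ with $h\ge3r$; points to the left of $\theta$ are treated symmetrically. Under $f$, the probability of the half of $(y_0,z)$ next to $y_0$ exceeds that of the other half by

$$\int_0^h\{f(\theta+v)-f(\theta+2h-v)\}\,dv+O(1/n)\ge\kappa\min(h,\delta)^3-O(1/n).$$

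Indeed, for $h\le\delta$ the integrand is at least $2\kappa h(h-v)$, by (H3). For $h>\delta$, unimodality shows that the integral is at least its value at $h=\delta$.

For each of the first $K$ observations, (H2) changes the difference and the sum of the two probabilities by at most $2\kappa hr^2+O(1/n)$, in either model. Let $\mu_k$ and $\mu_k'$ be the conditional means of $N_k(y_0,z)$ and $N_k(z,y_0)$. Recall that $1/n=o(r^3)$. For $k\le K$ and $h\le\delta$, we obtain

$$\mu_k-\mu_k'\ge\big(\tfrac79-o(1)\big)k\kappa h^3,\qquad\mu_k+\mu_k'\le(2+o(1))kBh.$$

By (13),

$$\sqrt{\mu_K}-\sqrt{\mu_K'}\ge\frac{\mu_K-\mu_K'}{\sqrt{2(\mu_K+\mu_K')}}\ge\big(\tfrac79-o(1)\big)3^{5/2}\sqrt{\frac{\log n}2}>8\sqrt{\log n}.$$

For $k\le K$ and $h>\delta$, we have $\mu_k-\mu_k'\ge k\kappa\delta^3/2$ and $\mu_k+\mu_k'\le k$. The bound $8\sqrt{\log n}$ is again exceeded, because $K/\log n\to\infty$.

In both cases $\mu_k\ge\mu_k'$ for all $k\le K$, so the comparison cannot stop in favour of $z$ by time $K$. At time $K$ the threshold is exceeded in favour of $y_0$. Thus $y_0$ beats every grid point at distance at least $6r$ from $\theta$, and $\operatorname{rad}(y_0)\le6r+|S|/(2n)$.

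If $|z-\theta|>6r+|S|/n$, then $z$ does not beat $y_0$, so $\operatorname{rad}(z)\ge|z-y_0|>\operatorname{rad}(y_0)$. Such a point cannot be $\check\theta$. ∎

## 5. Numerical analysis

Equation (6) can be solved asymptotically for the two usual types of small ball function. With $a=(\kappa h^j/(cL))^{1/\nu}$, Fubini's theorem gives

$$I(h)=\int_0^1\phi_x(at^{1/\nu})\,(-\partial_tQ_t)\,dt.\tag{14}$$

**Fractal regressors.** Suppose that $\phi_x(u)\sim C_0u^\alpha$, and put $q=\alpha/\nu$. By (8) and (14), the ratio $I(h)/(C_0a^\alpha)$ tends to $2/\{(q+1)(2q+3)\}$ in model F and to $4/\{(q+1)(q+2)(q+3)\}$ in model D. Therefore

$$r_n\sim\Big[\frac{(q+1)(2q+3)B}{C_0\kappa^2}\Big(\frac{4L}\kappa\Big)^q\frac{\log n}n\Big]^{1/(5+3q)}\quad\text{in model F},$$

$$r_n\sim\Big[\frac{(q+1)(q+2)(q+3)B}{2C_0\kappa^2}\Big(\frac L\kappa\Big)^q\frac{\log n}n\Big]^{1/(5+2q)}\quad\text{in model D}.$$

**Exponential regressors.** Suppose that $\log\phi_x(u)\sim-C_0u^{-\alpha}$. For every $t\in(0,1)$ we have $Q_t\,\phi_x(at^{1/\nu})\le I(h)\le\phi_x(a)$, so $\log I(h)\sim-C_0a^{-\alpha}$. Therefore

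$$r_n\sim(cL/\kappa)^{1/j}\,(C_0/\log n)^{\nu/(j\alpha)}.$$

For standard Brownian motion on $[0,1]$, with the supremum norm and $x=0$, one has $\alpha=2$ and $C_0=\pi^2/8$. In model F with $\nu=1$, this gives

$$r_n\sim(\sqrt2\,\pi L/\kappa)^{1/3}(\log n)^{-1/6}.$$

**Comparison with earlier bounds.** Azzi *et al.* (2022) print the first exponent in (1) as $b/2$; we read $b$ as their Hölder exponent $\nu$. Their argument divides the quantile error by $b_n$ and then takes a square root. Inserting their Proposition 1 gives

$$(a_n^\nu/b_n)^{1/2}+b_n^{1/2}+\Big(\frac{\log n}{nb_n^2\phi_x(a_n)}\Big)^{1/4},\tag{15}$$

which is larger than (1). For fractal regressors and the best bandwidths, the exponents of $(\log n)/n$ are as follows.

| Bound | Model | Exponent | $q=1/2$ | $q=2$ |
|---|---|---|---|---|
| (15) | F | $1/(8+4q)$ | $1/10$ | $1/16$ |
| Theorems 1 and 2 | F | $1/(5+3q)$ | $2/13$ | $1/11$ |
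| (1) | D, also stated for F | $1/(6+2q)$ | $1/7$ | $1/10$ |
| Theorems 1 and 2 | D | $1/(5+2q)$ | $1/6$ | $1/9$ |

For every $q$, Theorem 1 improves on (1) in model D and on (15) in model F by a power of $n$. In model F it also improves on the stated bound (1) when $q<1$.

When $q>1$ and $\nu\le1$, the stated bound is false in model F. The choice $a_n=((\log n)/n)^{1/(3\nu+\alpha)}$, $b_n=a_n^\nu$ satisfies the bandwidth condition of Azzi *et al.* (2022) and makes (1) equal to $o(r_n)$. For any estimator, Theorem 2(iii) then provides one law that satisfies their hypotheses and violates (1).

## 6. Discussion and comments

### 6.1. On the features of the estimation method

**Feature 1: The shape of the kernel.** The classical estimator multiplies the score of an observation by a weight depending on $d(x,X_i)$. In model F, the estimator (3) instead clips the score at a level depending on that distance. The level is determined by the identity $A_t-Q_t=tm_t$ in (8). By this identity, the worst bias at $s=1$ in (9) leaves exactly the squared norm of the score, which is also the quantity governing the lower bound.

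Several earlier ideas enter the construction.

- The linear score $\psi_0$ is used by Dümbgen and Walther (2008) to detect local increases of a density with a sharp constant.
- Clipped scores arising from least favourable pairs go back to Huber (1965).
- Minimizing an energy within a Kolmogorov tube is the taut string principle (Davies and Kovac, 2004).
- Matching an estimator with a hardest two-point problem follows Donoho and Liu (1991). Korostelev (1996) obtained exact constants for a large deviation risk in regression.
- The estimator (4) combines the selection from pairwise tests of Birgé (2006) with the growing neighbourhoods of Balsubramani *et al.* (2019).

**Feature 2: Robustness.** No moment of $Y$ is used, and in model F the conditional laws at neighbouring points may have atoms. Suppose now that each response is independently replaced, with probability $\varepsilon_n\to0$, by a draw from an arbitrary law depending on its regressor. In model F, the observed conditional distribution function at $x'$ is then within $Ld(x,x')^\nu+\varepsilon_n$ of the uncontaminated $F(\cdot|x)$.

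The proof of Theorem 3 applies unchanged with this quantity in place of $Ld(x,x')^\nu$ in $t_h$. For $h=C(r_n+\varepsilon_n^{1/3})$ with $C$ large, the new $t_h$ is at most $1/2$ on the ball of radius $a_n$. The new solution of (6) is therefore at most $h$. Hence, if the uncontaminated law satisfies the hypotheses of Theorem 3 in model F,

$$\check\theta-\theta=O_{a.co.}\big(r_n+\varepsilon_n^{1/3}\big),$$

and $\varepsilon_n$ need not be known.

### 6.2. Some future tracks

We have not determined the smallest factor that can replace 6 when the constants of the model are unknown. Exact constants under higher smoothness in the response, for errors uniform in $x$, and for dependent observations are also left open.
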